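\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{observation}[lemma]{Observation}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{example}[lemma]{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ch}{\mathit{Ch}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\out}{\mathit{out}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\rk}{\mathit{rank}}

\title{Nothing Between Constant and Logarithmic:\\
A Local-to-Global Theorem for the Chase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the number of chase rounds needed to answer a conjunctive query is
bounded independently of both the query and the database. Theories are finite
sets of constant-free TGDs, and databases may use all their relation symbols.
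We prove that if $k$ rounds are enough for all queries with at most $r^{2k+2}$
atoms, where $r$ bounds the arities and the size of a single rule, then one
fixed number of rounds is enough for all queries. The exponential threshold is
necessary. It follows that the worst-case number of rounds is either bounded or
at least logarithmic, both in the size of the query and in the size of the
database, and that uniform boundedness is semi-decidable. We do not settle the
FUS/FES conjecture, but we find a condition on single terms which, added to its
two hypotheses, characterizes uniform boundedness.
\end{abstract}

\section{Introduction}

An {\em instance} $\D$ and a {\em theory} $\T$ (a finite set of tuple generating
dependencies, or {\em rules}) entail a conjunctive query exactly when the query
is true in the chase $\Ch(\D)$ \cite{DNR08}. The chase is built in rounds,
$\D=\Ch_0(\D)\subseteq \Ch_1(\D)\subseteq\cdots$, and is often infinite. So one
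wants to know after how many rounds it is safe to stop. Throughout the paper,
rules contain no constants and $\D$ may use every relation symbol of $\T$.

\medskip\noindent
{\bf Two ways to stop the chase.}
Say that $k$ rounds are {\em enough} for a query $\phi$ on $\D$ if each answer
to $\phi$ in $\Ch(\D)$, made of constants, is already an answer in $\Ch_k(\D)$.
A theory comes with two nondecreasing functions, with values in
$\mathbb N\cup\{\infty\}$:

\smallskip\noindent
\textbullet~$\delta(n)$ is the least number of rounds which is enough for all
queries with at most $n$ atoms, on all instances;\\
\textbullet~$\gamma(n)$ is the least number of rounds which is enough for all
queries, on all instances with at most $n$ facts.

\smallskip\noindent
The theory has the {\em Bounded Derivation Depth} property (it is BDD, or FUS) if
all values of $\delta$ are finite. This is the same as rewritability of all
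conjunctive queries \cite{CGL09}. It is {\em Core Terminating} (or FES) if all
values of $\gamma$ are finite. In this case $\gamma(n)$ is the worst-case number
of rounds of the core chase \cite{DNR08}.

\medskip\noindent
{\bf Uniform boundedness and the FUS/FES conjecture.}
The theory is {\em uniformly bounded} (UBDD) if one number of rounds is enough
for all queries on all instances, that is if $\delta$, or equivalently $\gamma$,
is bounded. The FUS/FES conjecture, which goes back to \cite{LMU16}, proposes a
description of such theories: they should be the ones which are both BDD and
Core Terminating.

Bourhis et al.~\cite{BLMTUG19} proved the variant in which the Skolem chase
itself is assumed to terminate. Ostropolski-Nalewaja, Marcinkowski, Carral and
Rudolph \cite{OMCR}, whose paper is our starting point, proved the conjecture for
{\em local} theories, where each atom of the chase comes from a bounded number of
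facts. They also showed that BDD theories can be very far from local.
Delivorias et al.~\cite{DLMU21} decide boundedness by a given $k$ for the
oblivious, semi-oblivious and restricted chase. Their result does not cover the
core chase, which is the variant corresponding to UBDD.

\medskip\noindent
{\bf Where the difficulty lies.}
A Datalog theory is bounded as soon as each atom derived in $k+1$ rounds can also
be derived in $k$. This is a finite test, and it gives the classical gap between
constantly and logarithmically many iterations (see \cite{K88}). With existential
variables, a faster derivation produces {\em other terms}. The atoms of a query
then cannot be sped up one by one, since their new derivations need not agree on
the shared variables. One can speed up a whole query at once, but the resulting
bound depends on the query, and this is the dependence we want to remove.

\medskip\noindent
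{\bf This paper.}
We show that uniform boundedness is nevertheless always witnessed by a finite
test. No locality or termination assumption is needed. Let $r\ge 2$ bound the
arities and the size of a single rule (Section \ref{sec:prelim}). Then:

\smallskip\noindent
(1) If $k$ rounds are enough for all queries with at most $r^{2k+2}$ atoms, then
the theory is UBDD, with a bound doubly exponential in $k$. This is our main
result (Theorem \ref{thm:main}).

\smallskip\noindent
(2) Hence either $\delta$ and $\gamma$ are both bounded, or
$\delta(n)\ge\lfloor\frac12\log_r n\rfloor$ and
$\gamma(n)\ge\lfloor\frac13\log_r n\rfloor$ for all $n$. For $\gamma$ the logarithm
is optimal. Also, the UBDD theories form a recursively enumerable set
(Theorem \ref{thm:gap}). This set is undecidable already for Datalog \cite{HKMV95}.

\smallskip\noindent
(3) A theory is UBDD if and only if it is BDD, Core Terminating, and each term of
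each chase can be moved, by an endomorphism fixing the constants, onto a term
with a bounded number of constants (Theorem \ref{thm:fusfes}). The theorem of
\cite{OMCR} on local theories is a special case. Another consequence is that a
single-head BDD theory whose restricted chase sequences all have polynomial
length is UBDD.

\smallskip\noindent
(4) Along the way we characterize local theories, and see that all
frontier-guarded BDD theories are local (Theorem \ref{thm:local}). We also refute
the conjecture of \cite{OMCR} that hereditary BDD theories are bounded-degree
local (this is easy, Example \ref{ex:hereditary}).

\smallskip\noindent
(5) The query size in (1) has to be exponential in $k$, even for $r=4$
(Theorem \ref{thm:sharp}).

\smallskip
The FUS/FES conjecture itself is not decided here. We also do not know whether
some fixed theory has $\delta(n)=\Theta(\log n)$.

Sections \ref{sec:prelim}--\ref{sec:memory} fix the notation and prepare the
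tools. Section \ref{sec:main} proves the main result, Sections
\ref{sec:gap} and \ref{sec:fusfes} draw its consequences, and Section
\ref{sec:sharp} shows that its threshold is needed.

\section{Preliminaries}\label{sec:prelim}

\noindent
{\bf Queries and TGDs.}
A {\em conjunctive query} (CQ) is an existentially quantified nonempty conjunction
of atoms. We often substitute terms for its free variables, and call them its
{\em parameters}. A {\em rule} has the form
\[ \beta(\bar x,\bar y)\Rightarrow\exists\bar z\;\eta(\bar y,\bar z), \]
where the {\em body} $\beta$ (possibly empty) and the {\em head} $\eta$ are
constant-free conjunctions of atoms. The {\em frontier} $\bar y$ consists of the
variables occurring in both. Heads may have several atoms, unless we say that the
theory is {\em single-head}.

For a theory $\T$ over a finite signature we fix a number $r\ge 2$ which bounds
the arities, the number of atoms in each body and each head, and the number of
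variables in each head.

\medskip\noindent
{\bf Structures and entailment.}
An {\em instance} is a finite set of atoms over constants. The set of terms of a
set of atoms $A$ is $\dom(A)$. Homomorphisms may move any term, unless we say that
they fix it. A {\em match} of a query is a homomorphism from its atoms which fixes
its parameters.

Let $A$ be a finite set of atoms and let $\phi$ have its parameters in $\dom(A)$.
We write $A\vdash\phi$ if every homomorphism from $A$ to a model of $\T$ sends the
parameters to a tuple satisfying $\phi$. We can {\em freeze} $A$, that is regard it
as an instance whose terms are all fresh constants. Then $A\vdash\phi$ if and only
if $\phi$ is true in the chase $\Ch(A)$ of this instance.

\section{The Skolem Chase and its closed sets}\label{sec:chase}

Each rule $\rho$ and each of its existential variables $z$ get a function symbol
$f_{\rho,z}$.\footnote{In \cite{OMCR} rules with isomorphic heads share their
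symbols. This changes neither the answers at any stage nor the sets of constants
occurring in terms.}
An {\em application} is a pair $e=(\rho,\bar u)$. Its {\em output} $\out(e)$ is the
head of $\rho$, with $\bar u$ in place of the frontier and $f_{\rho,z}(\bar u)$ in
place of each $z$. These new terms are the {\em nulls born} in $e$. The set
$\Ch_{i+1}(\D)$ is $\Ch_i(\D)$ together with the outputs of all $(\rho,\bar u)$ such
that the body of $\rho$, with $\bar u$ as the frontier, has a match in $\Ch_i(\D)$.

The {\em rank} of an atom, a term or an application is the number of the round in
which it first appears. Notice that a null is born in exactly one application, and
that it occurs in the outputs of other applications only if they have higher rank.

\begin{observation}\label{obs:chase}
\begin{enumerate}
\item[(a)] Each atom of $\Ch_k(\D)$ is in $\Ch_k(\F)$ for some $\F\subseteq\D$ with
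$|\F|\le r^k$.
\item[(b)] If $\rk(t)\le j+c$, then the subterms of $t$ of rank above $j$ are born in
fewer than $r^c$ applications. Their outputs have at most $r^{c+1}$ atoms in total.
\item[(c)] If $A\subseteq\Ch_j(\D)$ is frozen, then there is a homomorphism
$\Ch(A)\to\Ch(\D)$, fixing $\dom(A)$, which sends each $\Ch_i(A)$ into
$\Ch_{j+i}(\D)$.
\item[(d)] If $A=\Ch_j(\D)$ is frozen, then the map which fixes $\dom(A)$, and
commutes with the function symbols on terms of rank above $j$, sends each
$\Ch_{j+i}(\D)$ into $\Ch_i(A)$.
\end{enumerate}
\end{observation}

\begin{proof}
For (a) and (b), an application uses at most $r$ atoms and has at most $r$ frontier
terms, all of lower rank. For (c) and (d) use induction on $i$, sending each
application to the application of the same rule to the image of its frontier.
\end{proof}

\begin{definition}
A finite set $X$ of terms of $\Ch(\D)$ is {\bf closed} if it contains $\dom(\D)$ and,
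whenever it contains a null born in $e$, contains all terms of $\out(e)$. By $\cl(Y)$
we denote the least closed set containing $Y$. For closed $X$, let $B(X)$ be $\D$
together with the outputs of the applications in which the nulls of $X$ are born.
\end{definition}

So $\dom(B(X))=X$. If all terms of $Y$ have rank at most $j$ then so do all terms of
$\cl(Y)$, and $B(\cl(Y))\subseteq\Ch_j(\D)$. The next lemma says that the chase is
free over a closed set. Lemmas of this kind are standard in core computation
\cite{GN08}.

\begin{lemma}[Extension]\label{lem:ext}
Let $X$ be closed. Every homomorphism from $B(X)$ to a model $M$ of $\T$ extends to
$\Ch(\D)$. In particular, if $\phi$ has its parameters in $X$, then
$\Ch(\D)\models\phi$ if and only if $B(X)\vdash\phi$.
\end{lemma}

\begin{proof}
Go through the applications in the order of their ranks. If $e$ gives birth to a term
of $X$, then $\out(e)\subseteq B(X)$ is already mapped into $M$. Otherwise no null born
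in $e$ has an image yet, while a match of the body of $e$ has already been mapped into
$M$. Since $M\models\T$, we can choose images for these nulls so that $\out(e)$ is
mapped into $M$.
\end{proof}

\section{What a BDD theory remembers}\label{sec:memory}

We begin with two consequences of the definitions of $\gamma$ and $\delta$.

\begin{observation}\label{obs:hom}
If $k$ rounds are enough for all queries on $\D$, then there is a homomorphism from
$\Ch(\D)$ to $\Ch_k(\D)$ fixing the constants, and conversely.
\end{observation}

\begin{proof}
Each finite part of $\Ch(\D)$ is a query, so it maps to the finite structure $\Ch_k(\D)$.
Apply K\"onig's lemma. The converse is clear.
\end{proof}

\begin{observation}\label{obs:bdd}
Let $\phi$ have at most $m$ atoms, let $\delta(m)\le k$, and let $A\vdash\phi$. Then:
\begin{enumerate}
\item[(a)] $A_0\vdash\phi$ for some $A_0\subseteq A$ with $|A_0|\le mr^k$;
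\item[(b)] if $A\subseteq\Ch_j(\D)$ then $\Ch_{j+k}(\D)\models\phi$.
\end{enumerate}
\end{observation}

\begin{proof}
Freeze $A$. Then $\Ch_k(A)\models\phi$, and we use Observation \ref{obs:chase} (a) and (c).
\end{proof}

BDD theories need not be local in the instance. But they are always local in the
{\em structure of terms}, as we show now. For a term $t$ let $N_0(t)=\{t\}$. Let
$N_{i+1}(t)$ consist of $N_i(t)$ and the terms of $\out(e)$, for all $e$ which give birth
to a null of $N_i(t)$. Clearly $|N_i(t)|\le r^i$.

\begin{lemma}[Memory]\label{lem:memory}
Let $X$ be closed, and let $\theta(x)$ be a CQ with at most $m$ atoms and with parameters
in $X$. Suppose that $\Ch(\D)\models\theta(t)$, that $\delta(m)$ is finite, and that
$w\ge mr^{\delta(m)}$. Then there is a set $W\subseteq\Ch(\D)$ of at most $rw$ atoms such that
\[ \dom(W)\subseteq N_w(t)\qquad\text{and}\qquad B(X)\cup W\vdash\theta(t). \]
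\end{lemma}

In other words, small facts about $t$ are explained by $X$ and by the top few levels of
$t$. What will matter is that {\bf the set $N_w(t)$ does not depend on $X$}. The proof
chooses a witness which is minimal with respect to the times of creation, a device also
used in \cite{LOT}.

\begin{proof}
List the applications of $\Ch(\D)$ which give birth to no term of $X$ as
$e_1,e_2,\ldots$, in nondecreasing order of rank. Call a finite set $E$ of them
{\em good} if $B(X)\cup\out(E)\vdash\theta(t)$. Good sets exist, since $\theta(t)$ has a
match. Choose a good $E$ of least weight $\sum_{e_i\in E}2^i$. By Observation
\ref{obs:bdd}(a) every good set has a good subset with at most $w$ elements. So $|E|\le w$.

We claim that each $e_i\in E$ gives birth either to $t$ or to a null occurring in the
output of another member of $E$. Suppose not, and let
\[ E'=(E\setminus\{e_i\})\cup\{e_1,\ldots,e_{i-1}\}. \]
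The set $A'=B(X)\cup\out(E')$ contains all atoms of rank below $\rk(e_i)$, and hence a
match of the body of $e_i$. The nulls born in $e_i$, if there are any, occur neither in
$A'$ nor in $\theta(t)$. So every homomorphism from $A'$ to a model of $\T$ extends to
$\out(e_i)$, and therefore makes $\theta(t)$ true. Thus $E'$ is good. But its weight is
smaller than that of $E$, a contradiction.

By the claim, from any member of $E$ we can walk through members of increasing rank, each
using a null born in the previous one, until we reach the application in which $t$ is born.
The walk visits at most $w$ applications. So $W=\out(E)$ is as required.
\end{proof}

\section{From one term to all queries}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\T$ be any theory and let $k\in\mathbb N$. If $\delta(r^{2k+2})\le k$, then $\T$ is
UBDD. More precisely, for all $n$,
\[ \delta(n)\le k\,\big(r^{\,r^{2k+1}}+1\big). \]
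\end{theorem}

\noindent
{\bf The proof occupies this entire section.} It goes through a property of single terms.

\begin{definition}
A term $t$ of $\Ch(\D)$ {\bf folds onto} $u$ if some endomorphism of $\Ch(\D)$, fixing the
constants, sends $t$ to $u$. A theory is {\bf $c$-foldable} if, for every $\D$, every term of
$\Ch(\D)$ folds onto a term of rank at most $c$.
\end{definition}

Different terms may need different endomorphisms here. The main lemma says that, if small
queries have bounded depth, one endomorphism can serve any finite set of terms.

\begin{lemma}\label{lem:main}
Let $\T$ be $c$-foldable. Suppose that $\delta(r^{c+1})$ is finite, that
$w\ge r^{c+1+\delta(r^{c+1})}$, and that $L=\delta(rw)$ is finite. Then
$\delta(n)\le(r^w+1)L$ for all $n$.
\end{lemma}

\noindent
{\bf Theorem \ref{thm:main} follows} from this lemma, with $c=k$ and $w=r^{2k+1}$, once we have:

\begin{lemma}\label{lem:fold}
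If $\delta(r^{k+2})\le k$ then $\T$ is $k$-foldable.
\end{lemma}

\begin{proof}
It is enough to fold each term $t$ of rank $n>k$ onto a term of lower rank. Let $X$ be the
closed set $\dom(\Ch_{n-k-1}(\D))$ and let $Y=\cl(X\cup\{t\})$. Read the outputs in which
the nulls of $Y\setminus X$ are born as a query $\theta$, with these nulls quantified and
with the terms of $X$ as parameters. By Observation \ref{obs:chase}(b), $\theta$ has at most
$r^{k+2}$ atoms.

The query $\theta$ is true in $\Ch(\D)$, so $B(X)\vdash\theta$. By Observation
\ref{obs:bdd}(b) it has a match in $\Ch_{n-1}(\D)$. This match and the identity on $X$ form a
homomorphism from $B(Y)$ to $\Ch(\D)$. By Lemma \ref{lem:ext} it extends to an endomorphism,
which sends $t$ to a term of rank below $n$.
\end{proof}

\subsection{A first attempt at Lemma \ref{lem:main}}

Take the terms of a match, and fold them one after another. This fails, because the second
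fold may push the first term back to a high rank. We can prevent that by freezing each term,
with its subterms, once it has been folded. But the next term is then only promised a place
$c$ rounds above the frozen part, and the final rank grows with the size of the query.

The real proof freezes in the same way, but it works in phases and always serves first the
terms which can be placed low. The Memory Lemma will show that no term has to wait for more
than a bounded number of phases.

\subsection{Targets and maximal terms}

Fix $\T$, $c$, $w$ and $L$ as in Lemma \ref{lem:main}, and fix an instance $\D$. For closed
$X$, an {\em $X$-endomorphism} is an endomorphism of $\Ch(\D)$ fixing all terms of $X$. We
write $t\preceq_X u$ if some $X$-endomorphism sends $t$ to $u$. This is a preorder. A term $t$
is {\em $X$-maximal} if $t\preceq_X u$ always implies $u\preceq_X t$.

\begin{definition}
An {\bf $X$-formula} $\theta(x)$ is either an equality $x=p$ with $p\in X$, or a CQ with at
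most $r^{c+1}$ atoms, with parameters in $X$, in which $x$ occurs. It is an {\bf $X$-target}
for $t$ if some term of $\Ch(\D)$ satisfies it, and $t\preceq_X v$ for every term $v$ which
satisfies it.
\end{definition}

\begin{lemma}\label{lem:target}
For each closed $X$, each term $t$ has an $X$-target.
\end{lemma}

\begin{proof}
Let $\D'$ be $B(X)$, frozen. Lemma \ref{lem:ext} and Observation \ref{obs:chase}(c) give
homomorphisms $f:\Ch(\D)\to\Ch(\D')$ and $g:\Ch(\D')\to\Ch(\D)$, both fixing $X$. As $\T$ is
$c$-foldable, some endomorphism $h$ of $\Ch(\D')$, fixing $X$, sends $f(t)$ to a term $s$ of
rank at most $c$ in $\Ch(\D')$.

If $s\in X$ then $ghf(t)=s$, and $x=s$ is a target. Otherwise take the outputs, in $\Ch(\D')$,
in which the null subterms of $s$ are born. Replace $s$ by $x$ and quantify the other nulls.
By Observation \ref{obs:chase}(b) the result is an $X$-formula $\theta(x)$, and $g(s)$
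satisfies it.

Let $v$ be any term of $\Ch(\D)$ satisfying $\theta$. Apply Lemma \ref{lem:ext} to the
instance $\D'$ and the closed set $\cl(\{s\})$. It extends a match of $\theta(v)$, and the
identity on $X$, to a homomorphism $g':\Ch(\D')\to\Ch(\D)$ with $g'(s)=v$. Then $g'hf$ is an
$X$-endomorphism sending $t$ to $v$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $X$ be closed.
\begin{enumerate}
\item[(a)] For each $t$ there is an $X$-maximal $u$ with $t\preceq_X u$.
\item[(b)] $X$-endomorphisms send $X$-maximal terms to $X$-maximal terms.
\item[(c)] An $X$-maximal term satisfies each of its $X$-targets.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) There are finitely many $X$-formulas, up to renaming. For each satisfiable one choose a term
satisfying it, and let $Z$ be the finite set of chosen terms. By Lemma \ref{lem:target} each
term is below some member of $Z$. Take $u\in Z$ above $t$ which is maximal within $Z$. If
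$u\preceq_X v$, then $v\preceq_X z$ for some $z\in Z$, and so $v\preceq_X z\preceq_X u$.

(b) If $t$ is maximal and $t\preceq_X u\preceq_X v$, then $v\preceq_X t\preceq_X u$.

(c) Let $v$ satisfy the target. Then $t\preceq_X v$, so $v\preceq_X t$. And $X$-endomorphisms
preserve $X$-formulas.
\end{proof}

\subsection{The process}

Let $\phi$ be a CQ of any size, with constants as parameters, which is true in $\Ch(\D)$. We keep
a current match of $\phi$, and denote the set of terms in its image by $Q$. To {\em apply} an
endomorphism means to compose the current match with it.

Put $J=r^w$ and $X_0=\dom(\D)$. For $j=1,\ldots,J$, {\bf phase $j$} starts with $X=X_{j-1}$ and
has two parts.

\smallskip\noindent
\textbullet~{\em Placing.} As long as there are $t\in Q\setminus X$ and $u$ of rank at most $jL$
with $t\preceq_X u$, apply an $X$-endomorphism sending $t$ to $u$, and replace $X$ by
$\cl(X\cup\{u\})$. Each such step decreases $|Q\setminus X|$, so the loop stops. Let $X_j$ be
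the final $X$.

\smallskip\noindent
\textbullet~{\em Maximizing.} Apply $X_j$-endomorphisms until all terms of $Q$ are
$X_j$-maximal. By Lemma \ref{lem:max} (a) and (b) this can be done one term at a time.

\smallskip
We get closed sets $X_0\subseteq\cdots\subseteq X_J$, with $B(X_j)\subseteq\Ch_{jL}(\D)$. From
now on $Q$ refers to the match obtained at the end. For each $j\in\{1,\ldots,J\}$ and each
$t\in Q\setminus X_j$:

\smallskip\noindent
($\spadesuit$) $t$ is $X_j$-maximal;\\
($\clubsuit$) there is no $u$ of rank at most $jL$ with $t\preceq_{X_j}u$.

\smallskip\noindent
Indeed, all endomorphisms applied after the placing part of phase $j$ fix $X_j$. So
($\spadesuit$) follows from Lemma \ref{lem:max}(b). Also, $t$ is the image, under an
$X_j$-endomorphism, of a term which was outside $X_j$ when that loop stopped. This gives
($\clubsuit$).

\begin{lemma}\label{lem:placed}
$Q\subseteq X_J$.
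\end{lemma}

\begin{proof}
Suppose $t\in Q\setminus X_J$. The set $N_w(t)$ has at most $J$ elements, and one of them, $t$,
is in none of the $X_j$. So in some phase $j$ no element of this set was frozen:
\begin{equation}\tag{$\heartsuit$}
N_w(t)\cap X_j\subseteq X_{j-1}.
\end{equation}
Let $\theta$ be an $X_j$-target for $t$. By ($\spadesuit$) and Lemma \ref{lem:max}(c), $t$
satisfies $\theta$. Since $t\notin X_j$, the formula $\theta$ is a CQ. The Memory Lemma gives
$W\subseteq\Ch(\D)$, with $|W|\le rw$ and $\dom(W)\subseteq N_w(t)$, such that
\[ B(X_j)\cup W\vdash\theta(t). \]
The term $t$ occurs in $W$, because it occurs in $\theta(t)$ and not in $B(X_j)$.

Read $W$ as a query $\psi$, in which the terms outside $X_j$, including $t$, are quantified. By
($\heartsuit$) {\bf all parameters of $\psi$ are already in $X_{j-1}$}. The query is true in
$\Ch(\D)$, so $B(X_{j-1})\vdash\psi$. It has at most $rw$ atoms, and
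$B(X_{j-1})\subseteq\Ch_{(j-1)L}(\D)$. So, by Observation \ref{obs:bdd}(b), $\psi$ has a match
in $\Ch_{jL}(\D)$. Let $u$ be the image of $t$ under this match.

The match and the identity on $X_j$ form a homomorphism from $B(X_j)\cup W$ to $\Ch(\D)$, which is
a model of $\T$. Hence $\Ch(\D)\models\theta(u)$. As $\theta$ is a target for $t$, we get
$t\preceq_{X_j}u$. But $\rk(u)\le jL$, contrary to ($\clubsuit$).
\end{proof}

So each atom $\alpha$ in the image of the final match has all its terms in $X_J$. By Lemma
\ref{lem:ext} we have $B(X_J)\vdash\alpha$, and by Observation \ref{obs:bdd}(b) the rank of $\alpha$
is at most $JL+\delta(1)\le(J+1)L$. Thus $\phi$ is true in $\Ch_{(J+1)L}(\D)$. This proves Lemma
\ref{lem:main} and Theorem \ref{thm:main}.\hfill$\square$

\section{The gap}\label{sec:gap}

\begin{theorem}\label{thm:gap}
{\bf (A)} If a theory is not UBDD then, for all $n\ge1$,
\[ \delta(n)\ge\lfloor\tfrac12\log_r n\rfloor\qquad\text{and}\qquad
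   \gamma(n)\ge\lfloor\tfrac13\log_r n\rfloor. \]
{\bf (B)} There is an algorithm which halts exactly on the UBDD theories, and outputs a number of
rounds which is enough for all queries on all instances.
\end{theorem}

For the proof we only need to see that the assumption of Theorem \ref{thm:main} concerns small
instances. This part is just as in the Datalog case.

\begin{lemma}\label{lem:small}
We have $\delta(m)\le k$ if and only if, for every instance $\F$ with at most $mr^{k+1}$ facts,
every CQ with at most $m$ atoms and with parameters in $\dom(\F)$ which is true in $\Ch_{k+1}(\F)$
is true in $\Ch_k(\F)$.
\end{lemma}

\begin{proof}
Only the ``if'' part needs an argument. By Observation \ref{obs:chase}(a) the condition extends to
instances of any size. Let $\phi$ have at most $m$ atoms, with constants as parameters, and let it be
true in $\Ch_n(\D)$ with $n>k$. Freeze $A=\Ch_{n-k-1}(\D)$. By Observation \ref{obs:chase}(d), $\phi$
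is true in $\Ch_{k+1}(A)$, and so in $\Ch_k(A)$. By Observation \ref{obs:chase}(c) it is true in
$\Ch_{n-1}(\D)$. Repeat until $n=k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
If $\T$ is not UBDD then $\delta(r^{2k+2})\ge k+1$ for every $k$, by Theorem \ref{thm:main}. Lemma
\ref{lem:small} then gives $\gamma(r^{3k+3})\ge k+1$. As both functions are nondecreasing, (A) follows.

For (B), notice that $\T$ is UBDD if and only if $\delta(r^{2k+2})\le k$ for some $k$. For each $k$
this is decidable, by Lemma \ref{lem:small}. Try $k=0,1,\ldots$, and on success output the bound of
Theorem \ref{thm:main}.
\end{proof}

The rule $E(x,y),E(y,z)\Rightarrow E(x,z)$ has $\gamma(n)=\Theta(\log n)$, so the second bound in (A) is
optimal up to a constant factor. Notice also what (A) says about the FUS/FES conjecture. If the core
chase of a theory takes $o(\log n)$ rounds on instances with $n$ facts, then the theory is UBDD, and one
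does not even have to assume BDD.

\section{What is missing from FUS and FES}\label{sec:fusfes}

The {\em breadth} of a term is the number of distinct constants occurring in it.

\begin{theorem}\label{thm:fusfes}
For any theory $\T$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\T$ is UBDD;
\item[(ii)] $\T$ is BDD and $c$-foldable for some $c$;
\item[(iii)] $\T$ is BDD and Core Terminating, and there is $\ell$ such that, for every $\D$, every term of
$\Ch(\D)$ folds onto a term of breadth at most $\ell$.
\end{enumerate}
\end{theorem}

We need to know that, in a BDD theory, few constants mean few facts.

\begin{lemma}\label{lem:few}
Let $\T$ be BDD. For each $\ell$ there is $l$ with the following property. For every $\D$, and every set
$S$ of at most $\ell$ of its constants, there is $\F\subseteq\D$ with $|\F|\le l$ such that $\Ch(\F)$
contains all atoms of $\Ch(\D)$ whose terms use only constants from $S$.
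\end{lemma}

\begin{proof}
Let $w=r^{1+\delta(r)}$. For each CQ with at most $w$ atoms and with parameters in $S$ which is true in
$\D$, put the image of one match into $\F$. The size of $\F$ is bounded in terms of $\T$ and $\ell$.

Let $\bar u$ be terms using only constants from $S$, and let $V$ be the union of the outputs in which their
null subterms are born. The terms of $V$ also use only constants from $S$. We claim that if
$V\subseteq\Ch(\F)$, then each CQ $\phi$ with at most $r$ atoms and with parameters $\bar u$ which is true in
$\Ch(\D)$ is true in $\Ch(\F)$.

Indeed, $\D\cup V\vdash\phi$ by Lemma \ref{lem:ext}. By Observation \ref{obs:bdd}(a),
$\D_0\cup V\vdash\phi$ for some $\D_0\subseteq\D$ with $|\D_0|\le w$. By the choice of $\F$, some
homomorphism from $\D_0$ to $\F$ fixes the constants from $S$. Together with the identity on $V$ it maps
$\D_0\cup V$ to $\Ch(\F)$ and fixes $\bar u$. This proves the claim.

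Apply the claim to rule bodies, by induction on rank. It shows that every application of $\Ch(\D)$ whose
frontier uses only constants from $S$ also takes place in $\Ch(\F)$. So the assumption $V\subseteq\Ch(\F)$
always holds, and we finish by applying the claim to single atoms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fusfes}]
(ii) implies (i) by Lemma \ref{lem:main}. (i) implies (iii) by Observation \ref{obs:hom}, since a term of rank
at most $k$ has breadth at most $r^k$.

Assume (iii). Take $l$ from Lemma \ref{lem:few}, and let $c=\gamma(l)$, which is finite. It is enough to fold
each null $u$ of breadth at most $\ell$ onto a term of rank at most $c$. Write $B(\cl(\{u\}))=\D\cup V$, where
$V$ consists of the outputs in which the null subterms of $u$ are born. Then $V\subseteq\Ch(\F)$ for some
$\F\subseteq\D$ with $|\F|\le l$. Observation \ref{obs:hom} gives a homomorphism $g:\Ch(\F)\to\Ch_c(\F)$ fixing
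the constants. By Lemma \ref{lem:ext}, the restriction of $g$ to $V$ and the identity on $\D$ extend to an
endomorphism of $\Ch(\D)$. It sends $u$ into $\Ch_c(\F)\subseteq\Ch_c(\D)$.
\end{proof}

\subsection{Local theories}

Following \cite{OMCR}, a theory is {\em local} if for some $l$, and for all $\D$, the structure $\Ch(\D)$ is the
union of the $\Ch(\F)$ with $\F\subseteq\D$ and $|\F|\le l$. It is {\em frontier-guarded} \cite{BLMS11} if in
each rule with a nonempty frontier some body atom contains the whole frontier.

\begin{theorem}\label{thm:local}
A theory is local if and only if it is BDD and there is a bound on the breadth of all terms of all its chases.
In particular, every frontier-guarded BDD theory is local.
\end{theorem}

\begin{proof}
Local theories are BDD \cite{OMCR}, and their terms have breadth at most $rl$. Conversely, if all terms have
breadth at most $\ell$, apply Lemma \ref{lem:few} to the at most $r\ell$ constants used in a given atom.
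In a frontier-guarded theory, the constants used in an output are all used in a single earlier atom. So, by
induction, no atom uses more than $r$ constants.
\end{proof}

Theorems \ref{thm:fusfes} and \ref{thm:local} together give another proof of the FUS/FES conjecture for local
theories. They also recover the theorem of \cite{OMCR} that single-head BDD theories over a binary signature are
local: there a rule creating a null has at most one frontier variable, so all terms have breadth at most $1$.

\begin{example}\label{ex:hereditary}\em
A theory is {\em bounded-degree local} if it is local on the instances of each fixed Gaifman degree. It is
conjectured in \cite{OMCR} that this holds whenever all subsets of the theory are BDD. But consider the theory
with the single rule
\[ R(x,y,x',y'),\;R(y,z,u,v)\;\Rightarrow\;\exists z'\;R(y,z,y',z'), \]
obtained from their theory $\T_c$ by merging its two relations.

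It is BDD. Call $(b,c)$ an {\em edge} if it is the pair of first two arguments of a fact of $\D$. Each atom outside
$\D$ has the form $R(b,c,p,f(b,c,p))$ for an edge $(b,c)$. It is produced one round after some atom $R(a,b,\cdot,p)$,
which is either a fact of $\D$ or the atom in which $p$ is born.

Let $A$ be the image of a match of a query with $m$ atoms. We define a map $h$ which fixes the constants. If a null
$p$ of $A$ is born in an atom $R(a,b,\cdot,p)\notin A$, choose a fact $R(a,b,e,e')\in\D$ and put $h(p)=e'$. For the
other nulls put $h(f(b,c,p))=f(b,c,h(p))$. By induction on the terms, $h(A)\subseteq\Ch_m(\D)$.

Now take the facts $R(a_i,a_{i+1},e_i,e_i')$, with $i$ modulo $n$. The degree of this instance is at most $6$. Its chase
has a term containing all $n$ constants $a_i$, which needs at least $n/2$ facts. So the theory is not bounded-degree
local, and the conjecture is false.
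\end{example}

\subsection{Theories with a polynomial restricted chase}

A {\em restricted chase sequence} performs applications $(\rho,\bar u)$ one at a time. An application is allowed when
the body of $\rho$, with $\bar u$ as the frontier, has a match in the current set of atoms, and its head has none.

\begin{corollary}
Let $\T$ be single-head and BDD. If there is a polynomial $p$ such that every restricted chase sequence from every $\D$
has at most $p(|\D|)$ steps, then $\T$ is UBDD.
\end{corollary}

\begin{proof}
We may assume that $p$ is nondecreasing. Take a maximal sequence $\D=I_0\subset\cdots\subset I_n$. Its result
$I_n\subseteq\Ch(\D)$ is a finite model of $\T$. So $\T$ is Core Terminating, and every term of $\Ch(\D)$ folds onto a
term of $I_n$. By Theorem \ref{thm:fusfes} it remains to bound the breadth of the nulls of $I_n$.

Fix $q\ge1$. For $s:\dom(\D)\to\{1,\ldots,q\}$, let $u^s$ be $u$ with each constant $a$ replaced by the new constant
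$(a,s(a))$. Let $I_i'=\bigcup_s I_i^s$. Erasing the second coordinates maps $I'_i$ onto $I_i$.

If $I_{i+1}$ is obtained from $I_i$ by $(\rho,\bar u)$, then $I'_{i+1}$ is obtained from $I'_i$ by the distinct applications
$(\rho,\bar u^s)$, performed in any order. Each of them is allowed when its turn comes. Its body has a match in $I_i^s$. Its
head has no match in $I'_i$, as this would give one in $I_i$. And the head does not match the output of another of these
applications, because that atom has a different tuple in the frontier positions.

So we have a restricted chase sequence from $I_0'$, which has at most $q^r|\D|$ facts. A null of $I_n$ of breadth $\ell$ has
$q^\ell$ distinct copies in $I_n'$. Hence $q^\ell\le r\cdot p(q^r|\D|)$ for all $q$, and so $\ell\le r\deg p$.
\end{proof}

We do not know whether it would be enough to assume that the cores have polynomial size.

\section{Theories which look bounded for a long time}\label{sec:sharp}

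Could Theorem \ref{thm:main} be true with queries of size subexponential in $k$? It could not:

\begin{theorem}\label{thm:sharp}
For each $n\ge2$ there is a single-head BDD theory $\T_n$, with $r=4$, which is not UBDD and has $\delta(2^n-2)\le5n+2$.
\end{theorem}

The theory repeats forever a computation which forks $n$ times and then joins all its branches. A small query cannot contain a
whole such computation. Incomplete ones will be absorbed by a junk element, whose role is similar to that of the rules (loop) and
(pins) in \cite{OMCR}.

Read $F_i(x,x_0,x_1)$ as ``task $x$, of level $i$, has subtasks $x_0$ and $x_1$'', and $J_i(x,y_0,y_1,y)$ as ``task $x$ joins $y_0$
and $y_1$ into its result $y$''. The {\em main rules} of $\T_n$ are, for $1<i\le n$ and $b\in\{0,1\}$:
\begin{align*}
J_n(u,v,v',x)&\Rightarrow\exists x_0,x_1\;F_n(x,x_0,x_1)\\
F_i(u,u_0,u_1)&\Rightarrow\exists x_0,x_1\;F_{i-1}(u_b,x_0,x_1)\\
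F_1(x,x_0,x_1)&\Rightarrow\exists y\;J_1(x,x_0,x_1,y)\\
F_i(x,x_0,x_1),\,J_{i-1}(x_0,v_0,v_0',y_0),\,J_{i-1}(x_1,v_1,v_1',y_1)&\Rightarrow\exists y\;J_i(x,y_0,y_1,y).
\end{align*}
We call the first argument of $F_i$, and the first three of $J_i$, {\em inputs}. The other arguments are {\em results}. An output of
a main rule is a {\em birth atom}.

The remaining rules use two unary relations, $Z$ and $U$. The rule $\mathit{true}\Rightarrow\exists z\,Z(z)$ creates a null $\bot$.
Terms in $Z$ are called {\em junk}; they are $\bot$ and possibly some constants. Datalog rules put each argument of each $F_i$-, $J_i$-
or $Z$-atom into $U$. Finally, Datalog rules derive every $F_i$- or $J_i$-atom whose results are all junk, one of whose inputs is junk,
and whose other inputs are in $U$. These are the {\em junk atoms}. We can take $r=4$. Notice that:

\smallskip\noindent
($\star$) an $F_i$- or $J_i$-atom with a non-junk result, or with no junk input, is a fact of $\D$ or a birth atom.

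\medskip\noindent
{\bf The theory is not UBDD.}
Let $\D=\{J_n(a,a,a,a)\}$, and let $G$ be its chase under the main rules alone. Each task in $G$ eventually gets a result, and each result
of level $n$ is a new task. So $G$ is infinite. It contains no junk.

Each birth atom of $G$ is the only atom of $\Ch(\D)$ with its relation symbol and its inputs. This follows from ($\star$). For $J_i$ there
is only one main rule, and the inputs include a null. For $F_i$ the rule is determined by the unique place where the input occurs as a result.
By induction, every endomorphism of $\Ch(\D)$ fixing $a$ fixes all terms of $G$. So $\Ch(\D)$ does not map, fixing $a$, into any $\Ch_k(\D)$.

\medskip\noindent
{\bf Absorbing incomplete computations.}
Now let $\D$ be any instance, and let $A$ be the image of a match of a query with $m$ atoms. Define inductively an application of a main rule
to be {\em grounded} if its output is in $A$, and each of its inputs is either a non-junk constant or is born in a grounded application.

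Send the nulls born in non-grounded applications of main rules to $\bot$, and fix all other terms. If $A$ contains the output of a non-grounded
application, then the image of this atom has a junk input and junk results, so it is a junk atom. Junk atoms stay junk atoms, and $U$-atoms stay
true. All other atoms of $A$ are fixed. So we get a new match. If all grounded applications have rank at most $N\ge1$, then this match lies in
$\Ch_{N+2}(\D)$.

By ($\star$), each body atom of a grounded application is a fact of $\D$ or the output of a grounded application. The only case which is not
immediate is the $F_i$-atom in the last main rule. If this is a birth atom then $x_0$ is a null. So the atom $J_{i-1}(x_0,v_0,v_0',y_0)$ is the
birth atom of $y_0$, its application is grounded, and hence so is the application in which $x_0$ is born. It follows that we can always take
$N=m$. Thus $\T_n$ is BDD.

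\medskip\noindent
{\bf Small queries.}
Consider a grounded application producing $J_i(x,y_0,y_1,y)$. Two facts follow by induction on $i$.

\smallskip\noindent
\textbullet~Its rank is at most $\rk(x)+2i$. Indeed, by ($\star$) the atom $F_i(x,x_0,x_1)$ in its body has rank at most $\rk(x)+1$. For $i>1$ the
other two body atoms are in $\D$, or come from grounded applications with first inputs $x_0$ and $x_1$.

\smallskip\noindent
\textbullet~If $x$ is a null, then $A$ has at least $2^i-1$ atoms. Indeed, $x_0$ and $x_1$ are then distinct nulls born from $x$, and for $i>1$
both $J_{i-1}$-atoms come from grounded applications. The first inputs of the $J$-atoms found in this way form a full binary tree of distinct terms.

\smallskip
Let $m\le2^n-2$. Then each grounded application producing a $J_n$-atom has a constant as its first input, and so has rank at most $2n$. The input of a
grounded application producing an $F_i$-atom is a constant, or a result of a grounded $J_n$- or $F_{i+1}$-application. So such applications have rank at
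most $3n$. The first input of any grounded $J_i$-application is a term of the same kind, so its rank is at most $3n$, and the rank of the application is at
most $5n$. We can take $N=5n$, which proves Theorem \ref{thm:sharp}.\hfill$\square$

\medskip
The number of rules of $\T_n$ grows with $n$. So this construction does not tell us whether the bound on $\delta$ in Theorem \ref{thm:gap} is attained by
a single theory.

\begin{thebibliography}{99}

\bibitem{BLMS11}
J.-F. Baget, M. Lecl\`ere, M.-L. Mugnier, and E. Salvat,
``On rules with existential variables: Walking the decidability line,''
{\em Artificial Intelligence}, vol.~175, 2011.

\bibitem{BLMTUG19}
P. Bourhis, M. Lecl\`ere, M.-L. Mugnier, S. Tison, F. Ulliana, and L. Gallois,
``Oblivious and semi-oblivious boundedness for existential rules,''
in {\em IJCAI}, 2019. arXiv:2006.08467.

\bibitem{CGL09}
A. Cal\`\i, G. Gottlob, and T. Lukasiewicz,
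``A general Datalog-based framework for tractable query answering over ontologies,''
in {\em PODS}, 2009.

\bibitem{DLMU21}
S. Delivorias, M. Lecl\`ere, M.-L. Mugnier, and F. Ulliana,
``Characterizing boundedness in chase variants,''
{\em Theory and Practice of Logic Programming}, vol.~21, 2021.

\bibitem{DNR08}
A. Deutsch, A. Nash, and J. Remmel,
``The chase revisited,'' in {\em PODS}, 2008.

\bibitem{GN08}
G. Gottlob and A. Nash,
``Efficient core computation in data exchange,''
{\em Journal of the ACM}, vol.~55, 2008.

\bibitem{HKMV95}
G. Hillebrand, P. Kanellakis, H. Mairson, and M. Vardi,
``Undecidable boundedness problems for Datalog programs,''
{\em Journal of Logic Programming}, vol.~25, 1995.

\bibitem{K88}
P. Kanellakis,
``Logic programming and parallel complexity,''
in {\em Foundations of Deductive Databases and Logic Programming}, Morgan Kaufmann, 1988.

\bibitem{LOT}
L. Larroque, P. Ostropolski-Nalewaja, and M. Thomazo,
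``No cliques allowed: The next step towards BDD/FC conjecture,''
arXiv:2603.09558.

\bibitem{LMU16}
M. Lecl\`ere, M.-L. Mugnier, and F. Ulliana,
``On bounded positive existential rules,''
in {\em Description Logics}, 2016.

\bibitem{OMCR}
P. Ostropolski-Nalewaja, J. Marcinkowski, D. Carral, and S. Rudolph,
``A journey to the frontiers of query rewritability,''
arXiv:2012.11269; conference version in {\em PODS}, 2022.

\end{thebibliography}

\end{document}
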